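\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{cor}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{prop}{Proposition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\tr}{\operatorname{tr}}

\title{Minimum Entropy Orientations within Four Ninths of a Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy

\maketitle

\begin{abstract}
Cardinal, Fiorini, and Joret showed that the minimum entropy orientation problem can be approximated within an additive error of $1$ bit. We reduce the error to $4/9$ bit, with a randomized algorithm that runs in nearly linear time. We also prove that, assuming the Unique Games Conjecture, an error of $1/6$ bit is NP-hard to achieve, even on regular multigraphs.
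\end{abstract}

{\noindent {\bf Keywords:}
Approximation algorithm; Entropy; Graph orientation; Semidefinite programming
}

\section{Introduction}

Let $G=(V,E)$ be a graph with $n$ vertices and $m\ge 2$ edges. Our graphs may have parallel edges, but have neither loops nor isolated vertices. An orientation of $G$ in which vertex $v$ has in-degree $\rho(v)$ defines a probability distribution $p_v:=\rho(v)/m$ on $V$. The {\em entropy} of the orientation is
$$
H(p):=-\sum_{v\in V}p_v\log p_v .
$$
We write $\log$ for the binary logarithm and $\ln$ for the natural one, with $0\log 0=0\ln 0=0$. The {\em minimum entropy orientation} problem (MINEO) asks for an orientation of least entropy. This least value is denoted by $\OPT(G)$.

MINEO was introduced by Cardinal, Fiorini, and Joret~\cite{CFJ-orient}. It is the restriction of the minimum entropy set cover problem of Halperin and Karp~\cite{HK05} to instances in which every element lies in two sets. For general set systems, the greedy algorithm has additive error at most $\log e\approx 1.44$ bits, and every smaller constant is NP-hard to achieve~\cite{CFJ-cover}. For graphs, Cardinal {\em et al.}~\cite{CFJ-orient} proved that exact minimization is NP-hard, and that an error of $1$ bit is achieved by any {\em biased} orientation, in which each edge points to an endpoint of largest degree. We know of no better guarantee in the literature. This is the bound quoted in the survey~\cite{CFJ-survey}, and in the recent work of Ismaili Alaoui, Nakajima, Namrata, and Wild~\cite{INNW26} on graph compression. The latter paper also proves NP-hardness of approximation within some positive additive constant, for a variant in which a spanning tree is deleted.

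In this paper, we give explicit bounds from both sides on the achievable error. In Section~\ref{sec-hardness} we show that $1/6$ bit is NP-hard to achieve, assuming the Unique Games Conjecture. Our main result, in Section~\ref{sec-approx}, is a randomized algorithm that runs in time $m\log^{O(1)}m$ and, with high probability, returns an orientation of entropy at most
$$
\OPT(G)+\frac49 .
$$
Running times are counted in arithmetic operations, with unit cost for elementary functions and Gaussian samples. We do not determine the optimal constant.

The algorithm still orients each edge toward its endpoint of larger degree, but it first multiplies the degrees by correlated random factors. These factors are obtained by projecting the solution of a vector program, following Goemans and Williamson~\cite{GW95}. The projection is onto a Student vector with two degrees of freedom instead of a Gaussian vector. With this choice, the terms of the objective that involve the degrees are preserved exactly in expectation, however irregular the graph is. The distribution itself has been used elsewhere. In one dimension, it matches Scarf's mean--variance bound~\cite{S58}; see Das, Dhara, and Natarajan~\cite{DDN21}. The corresponding biased random hyperplane was used by Degorre, Laplante, and Roland~\cite{DLR05} to simulate quantum correlations. To solve the vector program quickly, we apply the method of Arora and Kale~\cite{AK16}.

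Finally, we mention the origins of the hardness proof. The three-color gadget and the inequality used to analyze it are due to Dinur, Mossel, and Regev~\cite{DMR09}, and the decoding step follows Khot, Kindler, Mossel, and O'Donnell~\cite{KKMO07}. Integrating Gaussian bounds over vertex sets of all sizes is also the approach of Stankovi\'c~\cite{S22} to the related minimum sum vertex cover problem.

\section{Hardness}
\label{sec-hardness}

A {\em unique game} consists of a biregular bipartite graph with sides $U$ and $W$, and a permutation $\pi_e$ of $[q]:=\{1,\dots,q\}$ for each edge $e$. A labeling $\lambda:U\cup W\to[q]$ {\em satisfies} $e=uw$, where $u\in U$, if $\lambda(w)=\pi_e(\lambda(u))$. The {\em value} of the game is the largest fraction of edges satisfied by a labeling. We use the Unique Games Conjecture in the following standard form (see~\cite{K02,KR08}): for every $\zeta\in(0,1/2)$ there is a $q$ for which it is NP-hard to distinguish games of value at least $1-\zeta$ from games of value at most $\zeta$. A proof of the conjecture has been announced in~\cite{OAI26}; we keep it as an explicit hypothesis.

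Let $\Phi$ be the standard normal distribution function, and let $Z,Z'$ be jointly normal standard variables with correlation $-1/2$. For $\mu\in[0,1]$, put
$$
\Lambda(\mu):=\Pr\left[Z\le\Phi^{-1}(\mu),\ Z'\le\Phi^{-1}(\mu)\right].
$$
Given $Z=z$, the variable $Z'$ has mean $-z/2$ and variance $3/4$. Hence $\Lambda'(\mu)=2\Phi(\sqrt3\,\Phi^{-1}(\mu))$, and $\Lambda$ is convex. Let $h$ be the binary entropy function, and define
$$
\alpha:=\Ex\, h\big(\Phi(\sqrt3\,Z)\big)-\frac13 .
$$
Numerically $\alpha\approx0.18$, but we only use the following estimate.

\begin{lemma}
\label{lem-alpha}
We have $\alpha>1/6$.
\end{lemma}
\begin{proof}
Let $J(t):=\exp(-\Phi^{-1}(t)^2/2)$. Since $\Ex J(\Phi(\sqrt3 Z))=\Ex e^{-3Z^2/2}=1/2$, it suffices by symmetry to show that $g:=h-J$ is positive on $(0,1/2)$. We have $J'=-\sqrt{2\pi}\,\Phi^{-1}$ and $J''=-2\pi/J$, so $g''$ has the sign of
$$
r(t):=2\pi t(1-t)-J(t)\log e .
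$$
On $(0,1/2)$, the function $r''=-4\pi+2\pi(\log e)/J$ is first positive and then negative. As $r'(0^+)=-\infty$ and $r'(1/2)=0$, it follows that $r'$ is first negative and then positive. The same holds for $r$, because $r(0)=0$ and $r(1/2)=\pi/2-\log e>0$. Thus $g$ is first strictly concave and then strictly convex. Since $g(0)=g(1/2)=g'(1/2)=0$, it is positive on $(0,1/2)$.
\end{proof}

For $f:[3]^q\to[0,1]$, let $f=\sum_{S\subseteq[q]}f_S$ be its Efron--Stein decomposition under the uniform measure, and let $\Inf_i^{\le k}(f):=\sum_{S\ni i,\,|S|\le k}\Ex f_S^2$. These {\em influences} are convex in $f$, lie in $[0,1]$, and sum over $i$ to at most $k$. The next lemma is Theorem~3.1 of~\cite{DMR09}, applied to the random walk on a triangle, whose nontrivial eigenvalues equal $-1/2$.

\begin{lemma}
\label{lem-DMR}
For every $\xi>0$ there are $\tau>0$ and $k\ge1$ such that the following holds for all $q$. If $f:[3]^q\to[0,1]$ satisfies $\Inf_i^{\le k}(f)<\tau$ for all $i$, then
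$$
\Ex f(x)f(x')\ge\Lambda(\Ex f)-\xi,
$$
where $(x,x')$ is a uniformly random pair of words that differ in every coordinate.
\end{lemma}

\begin{theorem}
\label{th-hard}
Assume the Unique Games Conjecture. For every constant $c<\alpha$, and in particular for $c=1/6$, it is NP-hard to approximate MINEO within an additive error of $c$ bits, even on regular graphs (with parallel edges allowed).
\end{theorem}
\begin{proof}
Fix a small $\xi>0$, take $\tau$ and $k$ from Lemma~\ref{lem-DMR}, and let $N:=\lceil1/\xi\rceil$. Choose $0<\zeta<\min\{\xi,\xi\tau^2/(4k)\}$. Below, $o(1)$ denotes a quantity that depends only on $\xi$ and tends to $0$ with $\xi$.

Consider a unique game. For an edge $e$ of the game and $x\in[3]^q$, define the word $x^e$ by $x^e_{\pi_e(i)}:=x_i$. We build a graph $G$ on the vertex set $V:=W\times[3]^q\times[N]$. It has one edge between $(w,x^e,j)$ and $(w',(x')^{e'},j')$ for each choice of
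\begin{itemize}
\item a vertex $u\in U$ and two edges $e=uw$, $e'=uw'$ of the game, possibly equal;
\item two words $x,x'\in[3]^q$ that differ in every coordinate;
\item two distinct indices $j,j'\in[N]$.
\end{itemize}
The construction takes polynomial time, and it creates no loops because $j\ne j'$. When the choices are made uniformly at random, each of the two endpoints is uniform on $V$. Hence $G$ is regular.

\begin{claim}
\label{claim-yes}
If the game has value at least $1-\zeta$, then $\OPT(G)\le\log n-2/3+o(1)$.
\end{claim}
\begin{proof}
Let $\lambda$ be an optimal labeling, and give the vertex $(w,x,j)$ the color $x_{\lambda(w)}$. Each color class has $n/3$ vertices. Orient every edge toward an endpoint of largest color. For a random edge of $G$, both $e$ and $e'$ are satisfied with probability at least $1-2\zeta$, and then the color of the head is $\max\{x_{\lambda(u)},x'_{\lambda(u)}\}$. The distribution of the color of the head is therefore within total variation distance $2\zeta$ of $(0,1/3,2/3)$. By the chain rule, the entropy of the orientation is at most
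$$
h(1/3)+o(1)+\log(n/3)=\log n-2/3+o(1). \qedhere
$$
\end{proof}

\begin{claim}
\label{claim-sets}
If the game has value at most $\zeta$, then every $S\subseteq V$ induces at least $(\Lambda(|S|/n)-3\xi)m$ edges.
\end{claim}
\begin{proof}
For $w\in W$, let $f_w(x)$ be the fraction of indices $j$ with $(w,x,j)\in S$. For $u\in U$, let $f_u(x)$ be the average of $f_w(x^e)$ over the edges $e=uw$ at $u$. Call $u$ {\em bad} if $\Inf_i^{\le k}(f_u)\ge\tau$ for some $i$, and in this case label $u$ with such an $i$. By convexity, a fraction at least $\tau/2$ of the edges $e=uw$ at $u$ then have $\Inf^{\le k}_{\pi_e(i)}(f_w)\ge\tau/2$.

Label each $w\in W$ with a random coordinate whose influence on $f_w$ is at least $\tau/2$, if there is one. There are at most $2k/\tau$ candidates. Label all other vertices arbitrarily. At every bad vertex, the expected fraction of satisfied edges is at least $\tau^2/(4k)$. By the choice of $\zeta$, the fraction of bad vertices in $U$ is at most $\xi$.

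Allowing $j=j'$ changes the probability of any event by at most $1/N\le\xi$. By Lemma~\ref{lem-DMR} and the convexity of $\Lambda$, the fraction of edges induced by $S$ is thus at least
$$
\Ex_u\Ex_{x,x'}f_u(x)f_u(x')-\xi\ \ge\ \Ex_u\Lambda(\Ex_x f_u(x))-3\xi\ \ge\ \Lambda(|S|/n)-3\xi. \qedhere
$$
\end{proof}

\begin{claim}
\label{claim-no}
If the game has value at most $\zeta$, then $\OPT(G)\ge\log n-2/3+\alpha-o(1)$.
\end{claim}
\begin{proof}
Take any orientation, and number the vertices so that $p_1\le\dots\le p_n$. Let $P$ be the function equal to $np_i$ on $((i-1)/n,i/n]$. Then $\int_0^1P=1$ and $H(p)=\log n-\int_0^1P\log P$. Also $0\le P\le2$, since $G$ is regular.

Every edge induced by a set has its head in that set. So Claim~\ref{claim-sets} gives $\int_0^\mu P\ge\Lambda(\mu)-3\xi$ when $\mu$ is a multiple of $1/n$, and hence for all $\mu\in[0,1]$ by the convexity of $\Lambda$. Every non-decreasing function $Q$ on $[0,1]$ satisfies
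$$
\int_0^1\min\{Q,t\}=\min_{0\le\mu\le1}\left(\int_0^\mu Q+t(1-\mu)\right).
$$
We apply this to $P$ and $\Lambda'$. For $t>0$ both integrals lie in $[0,t]$, so
$$
\int_0^1\min\{P,t\}\ge\int_0^1\min\{\Lambda',t\}-\min\{3\xi,t\}.
$$
Now integrate over $t\in(0,2]$ against $dt/t$. For $x\in[0,2]$ we have $\int_0^2\min\{x,t\}\,dt/t=x(1+\ln2)-x\ln x$. As $P$ and $\Lambda'$ both have integral $1$, we obtain
$$
-\int_0^1P\log P\ge-\int_0^1\Lambda'\log\Lambda'-o(1).
$$
Finally, $T:=\Phi(\sqrt3Z)$ has the same distribution as $1-T$, and so
$$
-\int_0^1\Lambda'\log\Lambda'=-\Ex[2T\log(2T)]=\Ex\,h(T)-1=\alpha-2/3. \qedhere
$$
\end{proof}

For small enough $\xi$, the bounds in Claims~\ref{claim-yes} and~\ref{claim-no} differ by more than $c$. An algorithm with additive error $c$ would therefore distinguish the two kinds of games.
\end{proof}

\section{Approximation}
\label{sec-approx}

Let $d_v$ be the degree of $v$, and let $\ell_v:=\ln d_v$. Given $y\in\mathbb{R}^V$, we call an orientation {\em $y$-biased} if every edge points to an endpoint $v$ that maximizes $\ell_v+y_v$. For $y=0$, these are the biased orientations of~\cite{CFJ-orient}.

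An {\em embedding} $Y$ consists of a unit vector $Y_0\in\mathbb{R}^k$ and arbitrary vectors $Y_v\in\mathbb{R}^k$ for $v\in V$, in some dimension $k$. Its {\em value} is
$$
F(Y):=\sum_{uv\in E}\big\|Y_u-Y_v+(\ell_u-\ell_v)Y_0\big\|-\frac5{12}\sum_{v\in V}d_v\|Y_v\|^2 .
$$
An embedding is {\em scalar} if $k=1$, $Y_0=1$, and $|Y_v|\le6/5$ for all $v$. Let $F^*$ be the largest value of a scalar embedding.

We round an embedding as follows. Draw a standard Gaussian vector $g$ in the orthogonal complement of $Y_0$ and, independently, a number $R>0$ with density $re^{-r^2/2}$. Set
\begin{equation}
\label{eq-round}
\omega:=Y_0+g/R\qquad\text{and}\qquad y_v:=\langle\omega,Y_v\rangle\quad(v\in V).
\end{equation}

\begin{theorem}
\label{th-approx}
Let $Y$ be any embedding, and let $y$ be given by~\eqref{eq-round}. The expected entropy of a $y$-biased orientation of $G$, with ties broken arbitrarily, is at most
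$$
\OPT(G)+0.4442+\frac{F^*-F(Y)}{2m\ln2}.
$$
\end{theorem}

The value $F(Y)$ is a concave function of the Gram matrix of $Y$, so the last term can be made at most an arbitrarily small positive constant by convex programming. Doing this efficiently gives our main result.

\begin{cor}
\label{cor-approx}
There is a randomized algorithm that runs in time $m\log^{O(1)}m$ and, with probability at least $1-1/m$, returns an orientation of entropy at most $\OPT(G)+4/9$.
\end{cor}

The proof of Theorem~\ref{th-approx} uses three lemmas. The first explains the choice of $\omega$: projecting onto it preserves all lengths in expectation, while always sending $Y_0$ to $1$.

\begin{lemma}
\label{lem-student}
We have $\langle\omega,Y_0\rangle=1$, and $\Ex|\langle\omega,x\rangle|=\|x\|$ for every $x\in\mathbb{R}^k$.
\end{lemma}
\begin{proof}
The first statement is clear. Let $a:=\langle x,Y_0\rangle$ and $a':=\|x-aY_0\|$, and let $Z_0,Z_1$ be independent standard normal variables. The function $r\mapsto\Ex|ar+a'Z_1|$ is even, so
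$$
\Ex|\langle\omega,x\rangle|=\int_0^\infty\Ex|ar+a'Z_1|\,e^{-r^2/2}\,dr=\sqrt{\frac\pi2}\;\Ex|aZ_0+a'Z_1|=\|x\|. \qedhere
$$
\end{proof}

The second lemma bounds the entropy by absolute values, to which Lemma~\ref{lem-student} applies. Let $\eta(t):=-t\ln t$, and let $X$ be an exponential random variable of mean $1$, independent of $\omega$.

\begin{lemma}
\label{lem-eta}
For all $t\in[0,1]$ and $z\in\mathbb{R}$, we have $2\eta(t)\le\Ex|z+X|-(2t-1)(z+1)$.
\end{lemma}
\begin{proof}
By continuity we may assume $t>0$. Let $\sigma:=1$ if $X>-\ln t$, and $\sigma:=-1$ otherwise. Then $\Ex\sigma=2t-1$ and $\Ex[\sigma X]=2t(1-\ln t)-1=2t-1+2\eta(t)$. The lemma follows from $|z+X|\ge\sigma(z+X)$.
\end{proof}

The third lemma determines the constant.

\begin{lemma}
\label{lem-quad}
There is an absolute constant $b$ such that, for every unit vector $Y_0$ and every vector $x$,
$$
\Ex\big\|x+(X-b)Y_0\big\|\le\frac5{12}\|x\|^2+0.8902 .
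$$
\end{lemma}
\begin{proof}
Let $X':=X-5/6$ and $w:=\sqrt{1+X'^2}$. Put $I_+:=\Ex w$, $I_-:=\Ex[1/w]$, and $\nu:=\Ex[X'/w]$. Then
$$
I_\pm=e^{-5/6}\left(\int_0^\infty e^{-t}(1+t^2)^{\pm1/2}\,dt+\int_0^{5/6}e^{t}(1+t^2)^{\pm1/2}\,dt\right).
$$
The integrals over $(0,\infty)$ equal $\frac\pi2(\mathbf{H}_j(1)-\mathrm{Y}_j(1))$ for $j=1$ and $j=0$, where $\mathbf{H}_j$ and $\mathrm{Y}_j$ are the Struve and Bessel functions~\cite[12.1.8]{AS64}. To five decimals, they are $1.53886$ and $0.75461$. For the integrals over $(0,5/6)$, Simpson's rule with eight subintervals gives $1.46708$ and $1.16164$. The errors are below $10^{-4}$, since the fourth derivatives of the integrands are at most $150$ in absolute value. Hence
$$
I_+<1.3065\qquad\text{and}\qquad0.8326<I_-<5/6 .
$$
In particular, $I_+-I_-/2<0.8902$.

Let $x'$ be any vector. We apply the inequality $a\le(a^2/w+w)/2$ to $a=\|x'+X'Y_0\|$. Using $X'^2=w^2-1$, we get
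\begin{align*}
\Ex\|x'+X'Y_0\|&\le\frac{I_-}2\|x'\|^2+\nu\langle x',Y_0\rangle+I_+-\frac{I_-}2\\
&\le\frac5{12}\Big\|x'+\frac{6\nu}5Y_0\Big\|^2+0.8902 .
\end{align*}
It remains to take $x':=x-(6\nu/5)Y_0$ and $b:=5/6+6\nu/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-approx}]
Consider an orientation with arc set $A$ and in-degree distribution $p$. Let $t_v:=\rho(v)/d_v$ and $s_v:=2t_v-1\in[-1,1]$. With $K:=2m\ln m-\sum_vd_v\ell_v$, which depends only on $G$, we have
\begin{equation}
\label{eq-entropy}
(2m\ln2)\,H(p)=K+\sum_{v\in V}d_v\big(2\eta(t_v)-s_v\ell_v\big).
\end{equation}
The number $d_vs_v$ is the in-degree of $v$ minus its out-degree. Thus $\sum_vd_vs_v=0$, and every $z\in\mathbb{R}^V$ satisfies
\begin{equation}
\label{eq-arcs}
\sum_{v\in V}d_vs_vz_v=\sum_{(u,v)\in A}(z_v-z_u)\le\sum_{uv\in E}|z_u-z_v| .
\end{equation}
Equality holds if every edge points to an endpoint maximizing $z$.

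We first apply these relations to an optimal orientation. The inequality $\ln(6t/5)\le6t/5-1$ gives
$$
2\eta(t_v)\ge\Big(1+\ln\frac65\Big)(1+s_v)-\frac35(1+s_v)^2 .
$$
Since $\sum_vd_v=2m$ and $\sum_vd_vs_v=0$, it follows from~\eqref{eq-entropy} that
$$
(2m\ln2)\,\OPT(G)\ge K+2m\Big(\frac25+\ln\frac65\Big)-\sum_{v\in V}d_v\Big(\frac35s_v^2+s_v\ell_v\Big).
$$
By~\eqref{eq-arcs}, the scalar embedding $v\mapsto6s_v/5$ has value at least
$$
\sum_{v\in V}d_vs_v\Big(\frac65s_v+\ell_v\Big)-\frac35\sum_{v\in V}d_vs_v^2=\sum_{v\in V}d_v\Big(\frac35s_v^2+s_v\ell_v\Big).
$$
Therefore
\begin{equation}
\label{eq-lower}
(2m\ln2)\,\OPT(G)\ge K+2m\Big(\frac25+\ln\frac65\Big)-F^* .
\end{equation}

Now fix $\omega$, and let $p$, $t$, and $s$ refer to the $y$-biased orientation. We apply Lemma~\ref{lem-eta} at each vertex with $z=y_v-b$, and then the equality case of~\eqref{eq-arcs}. Using $\sum_vd_vs_v=0$ once more, we obtain
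\begin{align*}
(2m\ln2)\,H(p)&\le K+\sum_{v\in V}d_v\,\Ex_X|y_v+X-b|-\sum_{v\in V}d_vs_v(y_v+\ell_v)\\
&=K+\sum_{v\in V}d_v\,\Ex_X|y_v+X-b|-\sum_{uv\in E}|y_u-y_v+\ell_u-\ell_v| .
\end{align*}
Because $\langle\omega,Y_0\rangle=1$, each expression inside an absolute value is the inner product of $\omega$ with a vector independent of $\omega$. Taking the expectation over $\omega$ and using Lemmas~\ref{lem-student} and~\ref{lem-quad}, we get
\begin{align*}
(2m\ln2)\,\Ex H(p)&\le K+\sum_{v\in V}d_v\,\Ex_X\big\|Y_v+(X-b)Y_0\big\|-\sum_{uv\in E}\big\|Y_u-Y_v+(\ell_u-\ell_v)Y_0\big\|\\
&\le K+2m\cdot0.8902-F(Y).
\end{align*}
The theorem follows by subtracting~\eqref{eq-lower}, since $(0.8902-0.4-\ln1.2)/\ln2<0.4442$.
\end{proof}

It remains to compute a good embedding quickly. We use the regret bound for matrix multiplicative weights (see~\cite{AK16}), which reads as follows. Let $D_1,\dots,D_T$ be symmetric $N\times N$ matrices of operator norm at most $B$, where $T\ge\ln N$. Put
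$$
S_t:=\frac1B\sqrt{\frac{\ln N}T}\,\sum_{j<t}D_j\qquad\text{and}\qquad P_t:=\frac{\exp(S_t)}{\tr\exp(S_t)} .
$$
Then every positive semidefinite matrix $P$ of trace $1$ satisfies
\begin{equation}
\label{eq-regret}
\frac1T\sum_{t=1}^T\langle D_t,P-P_t\rangle\le2B\sqrt{\frac{\ln N}T}.
\end{equation}

\begin{lemma}
\label{lem-solve}
Given $\varepsilon\in(0,1)$, one can compute in time $m(\varepsilon^{-1}\log 2m)^{O(1)}$ an embedding $Y$ of dimension $(\varepsilon^{-1}\log 2m)^{O(1)}$ such that $F(Y)\ge F^*-3\varepsilon m$ with probability at least $1-1/(2m)$.
\end{lemma}
\begin{proof}
Our matrices have order $N:=n+2$, and are indexed by $V$ and two further symbols $0$ and $*$. Let $\chi_i$ be the coordinate vectors, and let $L:=1+\ln m$. For each edge $e=uv$, with its endpoints in an arbitrary order, put
$$
a_e:=2\sqrt{m/d_u}\,\chi_u-2\sqrt{m/d_v}\,\chi_v+2(\ell_u-\ell_v)\chi_0 .
$$
On the positive semidefinite matrices of trace $1$, consider the concave function
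$$
f(P):=\frac1m\sum_{e\in E}\sqrt{\varepsilon^2+a_e^\top Pa_e}-\frac53\sum_{v\in V}P_{vv}-L\,|4P_{00}-1| .
$$

We first relate $f$ to $F$. Suppose that $P=QQ^\top$, where $Q$ has rows $q_i$. Let $Y_v:=2\sqrt{m/d_v}\,q_v$, and let $Y_0:=q_0/\|q_0\|$, or any unit vector if $q_0=0$. Then
$$
a_e^\top Pa_e=\|Y_u-Y_v+2(\ell_u-\ell_v)q_0\|^2\qquad\text{and}\qquad\|2q_0-Y_0\|\le|4P_{00}-1| .
$$
As $|\ell_u-\ell_v|\le L$, this gives
\begin{equation}
\label{eq-fF}
F(Y)/m\ge f(P)-\varepsilon .
\end{equation}
Conversely, an optimal scalar embedding corresponds to numbers $q_0=1/2$ and $q_v$ whose squares sum to at most $1/4+18/25<1$. Completing their Gram matrix with a diagonal entry in position $*$, we obtain a matrix $P^*$ of trace $1$ with $f(P^*)\ge F^*/m$.

Let $\mathcal{A}$ be the family of all the vectors $a_e$ and $\chi_i$. At every $P$, termwise differentiation gives a supergradient of $f$ of the form $\sum_{a\in\mathcal{A}}c_a\,aa^\top$, where $0\le c_{a_e}\le1/(2\varepsilon m)$ and $|c_{\chi_i}|\le4L$. By the Cauchy--Schwarz inequality, every vector $x$ satisfies
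$$
\frac1m\sum_{e\in E}\langle a_e,x\rangle^2\le12\sum_{v\in V}x_v^2+12L^2x_0^2\le12L^2\|x\|^2 .
$$
Hence, with $B:=10L^2/\varepsilon$,
\begin{equation}
\label{eq-width}
\sum_{a\in\mathcal{A}}|c_a|\,aa^\top\preceq BI .
\end{equation}

We perform $T:=\lceil4B^2\varepsilon^{-2}\ln N\rceil$ iterations. In iteration $t$, the matrices $S_t$ and $P_t$ are defined as above, but only $S_t$ is stored. We compute, as explained below, an $N\times k$ matrix $Q_t$ such that $\widetilde P_t:=Q_tQ_t^\top$ has trace $1$ and
\begin{equation}
\label{eq-sketch}
|a^\top(\widetilde P_t-P_t)a|\le\frac\varepsilon B\,a^\top P_ta\qquad\text{for all }a\in\mathcal{A}.
\end{equation}
We then let $D_t$ be the above supergradient at $\widetilde P_t$. By~\eqref{eq-width} and~\eqref{eq-sketch}, we have $\|D_t\|\le B$ and $|\langle D_t,\widetilde P_t-P_t\rangle|\le\varepsilon$. Concavity and~\eqref{eq-regret} now yield
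$$
f(P^*)-\frac1T\sum_{t=1}^Tf(\widetilde P_t)\le\frac1T\sum_{t=1}^T\langle D_t,P^*-\widetilde P_t\rangle\le2\varepsilon .
$$
By~\eqref{eq-fF}, the best of the embeddings obtained from $Q_1,\dots,Q_T$ has value at least $F^*-3\varepsilon m$.

To compute $Q_t$, draw a fresh $N\times k$ matrix $\Pi_t$ of independent standard normal entries. Let $M_t$ be a truncation of the Taylor series of $\exp(S_t/2)$, and let $Q_t$ be $M_t\Pi_t$ scaled to Frobenius norm $1$. Put $\delta:=\varepsilon/(10B)$. Since $\|S_t\|\le T$, a truncation of degree $O(T+\log(1/\delta))$ ensures
$$
(1-\delta)\exp(S_t)\preceq M_t^2\preceq(1+\delta)\exp(S_t).
$$
By the chi-square tail bound and a union bound, some $k=O(\delta^{-2}\log(mT))$ ensures the following with probability at least $1-1/(2m)$: for all $t$ and all $a\in\mathcal{A}$, the number $\|\Pi_t^\top M_ta\|^2/k$ is within a factor $1\pm\delta$ of $\|M_ta\|^2$. As $\mathcal{A}$ contains the coordinate vectors, these estimates also control the scaling factor, and~\eqref{eq-sketch} follows.

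All the matrices $D_t$ and $S_t$ are supported on one set of $O(m)$ positions. So $M_t\Pi_t$ can be computed with $O(mk)$ operations per term of the series. Computing $D_t$ and the value of the embedding from $Q_t$ takes another $O(mk)$ operations. This gives the claimed running time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-approx}]
Apply Lemma~\ref{lem-solve} with $\varepsilon=10^{-5}$, and suppose that it succeeds. By Theorem~\ref{th-approx}, rounding $Y$ gives an orientation whose excess $H(p)-\OPT(G)$ has expectation at most $0.4443<4/9$. The excess is non-negative. By Markov's inequality, it is therefore at most $4/9$ with probability bounded below by a positive absolute constant. We round $O(\log m)$ times independently and keep the orientation of least entropy, which makes the failure probability of this stage at most $1/(2m)$.
\end{proof}

We close with a remark on multiplicative error. In contrast with Theorem~\ref{th-hard}, the {\em ratio} to the optimum can be brought arbitrarily close to $1$. It suffices to combine the $1$-bit bound of~\cite{CFJ-orient} with a bounded enumeration.

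\begin{prop}
For every fixed integer $r\ge1$, an orientation of entropy at most $(1+1/r)\,\OPT(G)$ can be found deterministically in linear time.
\end{prop}
\begin{proof}
At most $2^{r+1}$ vertices have degree at least $2^{-r}m$. For every sequence of distinct such vertices, including the empty one, we do the following. Each vertex of the sequence in turn receives all its remaining edges and is deleted, and the graph that is left is given a biased orientation. We return the best of these constantly many orientations.

Consider an optimal orientation, with distribution $p$. The head of every arc has strictly larger in-degree than its tail, since otherwise reversing the arc would decrease the entropy. Let $S:=\{v:p_v\ge2^{-r}\}$, listed by non-increasing in-degree. This sequence is among those tried, and it reproduces the optimal orientation on all edges meeting $S$. Let $\mu$ be the fraction of the other edges. If $\mu=0$, we are done. Otherwise, an orientation of $G-S$ with entropy $H'$ contributes $\mu(H'-\log\mu)$ to the total entropy. Since a biased orientation of $G-S$ is within $1$ bit of optimal, the error is at most $\mu$. On the other hand, $\OPT(G)\ge-\sum_{v\notin S}p_v\log p_v\ge r\mu$.
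\end{proof}

\end{document}
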